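# Rates of norm convergence to the minimum-norm solution of pseudomonotone variational inequalities by a subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Li and Qin proved that certain adaptive subgradient extragradient methods converge in norm to the minimum-norm solution $p$ of a pseudomonotone variational inequality. Their theorems assume sequential weak continuity and give no rate. We construct a different adaptive subgradient extragradient method that converges to $p$ for every solvable problem whose operator is continuous and pseudomonotone on the whole Hilbert space, and we bound its error. For a Lipschitz operator, the squared error after $n$ iterations is at most $6\Theta\big(O(\sqrt{\log n/n})\big)+O(\log n/n)$. Here $\Theta(\varepsilon)$ measures the accuracy of the best Tikhonov approximation with parameter at least $\varepsilon$, and it always tends to zero with $\varepsilon$. No error bound or strong pseudomonotonicity is needed. On the class of $1$-Lipschitz problems with $\|p\|\le1$ and $\Theta(\varepsilon)\le\varepsilon^\gamma$, where $0<\gamma\le1$, the best dimension-free worst-case error of deterministic methods with $n$ operator evaluations has exact order $n^{-\gamma/4}$. Our method attains it up to a logarithmic factor without knowing $\gamma$ or the Lipschitz constant.

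## 1 Introduction and preliminaries

This paper asks how fast the minimum-norm solution of a pseudomonotone variational inequality can be approximated in norm. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. The problem is to
$$\text{find }x^*\in C\text{ such that }\langle Mx^*,z-x^*\rangle\ge0\quad\forall z\in C.\tag{VIP}$$
We write $\mathrm{VI}(C,M)$ for its solution set and $p$ for the solution of least norm. The operator $M$ is called

- *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y\in\mathcal H$;
- *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$ for all $x,y\in\mathcal H$.

For instance, the product of a positive function and a monotone operator is pseudomonotone.

The extragradient method goes back to Korpelevich (1976). Censor et al. (2011) replaced its second projection by a projection onto a half-space, and Kraikaew and Saejung (2014) obtained norm convergence by adding an anchor. Our starting point is the work of Tan, Li and Qin (2021), who introduced four inertial variants that do not use a Lipschitz constant. Their Theorems 2.1–2.4 give $x_n\to p$ when $M$ is pseudomonotone on $\mathcal H$, Lipschitz or uniformly continuous on $\mathcal H$, and sequentially weakly continuous on $C$. They do not estimate $\|x_n-p\|$. For more recent convergence theorems under other hypotheses, see Peng et al. (2026) and Díaz Millán (2026).

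The known rates are of three kinds. Bounds on residuals and gap functions (Dang and Lan 2015; Ou et al. 2026) do not by themselves control the distance to a solution. Bounds on this distance usually rest on strong pseudomonotonicity (Khanh and Vuong 2014; Boţ et al. 2020) or on an error bound (Tseng 1995; Solodov and Svaiter 1999). Both assumptions fail for compact linear equations of infinite rank. Finally, regularization theory provides rates for such ill-posed problems when $M$ is monotone (Tautenhahn 2002; Alber and Ryazantseva 2006). It uses the unique solution of the strongly monotone problem with operator $M+tI$.

For pseudomonotone $M$, regularized solutions still approach $p$ (Hung and Muu 2011). However, $M+tI$ need not be pseudomonotone (Tam et al. 2008), and the regularized problem can have several solutions of very different quality. We know of no earlier rate of norm convergence that covers general ill-posed pseudomonotone problems.

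We compare our iterates with the best regularized solution, allowing inexact ones. Let $N_C$ be the normal cone of $C$. For $y\in C$ and $t>0$, put
$$\delta(y,t)=\operatorname{dist}\big(-y-t^{-1}My,\;N_C(y)\big),\qquad h(y,t)=\|p\|^2-\|y\|^2+2\delta(y,t)^2.$$
The *regularization profile* of the problem is
$$\Theta(\varepsilon)=\inf\{h(y,t):y\in C,\ t\ge\varepsilon\},\qquad\varepsilon>0.\tag{1.1}$$
It plays the role of the distance functions used for linear inverse problems (Hofmann 2006). Since $\delta(y,t)=0$ exactly when $y\in\mathrm{VI}(C,M+tI)$, every such $y$ with $t\ge\varepsilon$ gives
$$\Theta(\varepsilon)\le\|p\|^2-\|y\|^2\le2\|p\|\,\|y-p\|.$$

Our results are the following.

1. We give a method with at most two evaluations of $M$ per iteration that converges to $p$ for every continuous pseudomonotone $M$ with a solution. For Lipschitz $M$, its squared error is governed by $\Theta$ at an argument of order $\sqrt{\log n/n}$. If $M$ is also monotone, the argument improves to order $\log n/n$ (Theorem 2.1).
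2. In the Lipschitz pseudomonotone case, no deterministic method can improve on the argument $n^{-1/2}$ independently of the dimension (Theorem 2.2). This determines the minimax rate for profiles $\varepsilon^\gamma$ with $0<\gamma\le1$ (Theorem 2.3).
3. The algorithms of Tan, Li and Qin admit no rate in terms of $\Theta$, $\|p\|$ and the Lipschitz constant, even on the real line (Example 3.3).

Below, $P_D$ is the metric projection onto $D$, and $B_R$ is the closed ball of radius $R$ about $0$. We set $U(z)=z/\|z\|$ for $z\ne0$ and $U(0)=0$. Two known lemmas will be used.

**Lemma 1.1** (Cottle and Yao 1992). *Let $M$ be continuous and pseudomonotone, and let $D$ be nonempty, closed and convex. A point $z\in D$ belongs to $\mathrm{VI}(D,M)$ if and only if $\langle Mv,v-z\rangle\ge0$ for all $v\in D$. In particular, $\mathrm{VI}(D,M)$ is closed and convex. It is nonempty if $D$ is bounded.*

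**Lemma 1.2** (cf. Gafni and Bertsekas 1984). *For $w\in C$, the function $\varphi(\lambda)=\|w-P_C(w-\lambda Mw)\|$ is nondecreasing on $(0,\infty)$, and $\varphi(\lambda)/\lambda$ is nonincreasing.*

*Proof.* Monotonicity of $N_C$ and the Cauchy–Schwarz inequality give $\big(\varphi(\lambda)/\lambda-\varphi(\lambda')/\lambda'\big)\big(\varphi(\lambda)-\varphi(\lambda')\big)\le0$. If either assertion failed, this product would be positive. □

## 2 Main results

We first present the method and bound its error. We then show how far the bound can be improved.

### 2.1 The algorithm and its rate of convergence

The first two conditions below are assumed throughout. The third is used only where stated.

- **(C1)** $C$ is nonempty, closed and convex, and $\mathrm{VI}(C,M)\ne\emptyset$.
- **(C2)** $M$ is continuous and pseudomonotone on $\mathcal H$.
- **(C3)** $M$ is $L$-Lipschitz on $\mathcal H$, where $L\ge1/\lambda_1$ and $\lambda_1$ is the initial step size.

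The inequality in (C3) can always be arranged by enlarging $L$. The algorithm never uses $L$.

One *iteration* is a call of the following procedure. It reads, and may modify, a stored step size $\bar\lambda$.

---

**Procedure 2.1** (input: $u\in\mathcal H$ and $s>0$; output: $g\in\mathcal H$)

**Step 1.** Compute $w=P_Cu$. If $\|u-w\|>s$, return $g=U(u-w)$.

**Step 2.** Let $\lambda$ be the first of $\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots$ for which $v=P_C(w-\lambda Mw)$ satisfies $\|w-v\|\le s$.

**Step 3.** If
$$\lambda\|Mw-Mv\|\le\tfrac12\|w-v\|,\tag{2.1}$$
compute
$$T=\{z:\langle w-\lambda Mw-v,z-v\rangle\le0\},\qquad q=P_T(w-\lambda Mv),\qquad e=U(w-q).$$
Otherwise put $e=U(Mw)$ and halve $\bar\lambda$.

**Step 4.** Return $g=e+U(u-w)$.

---

Step 2 terminates because $\|w-v\|\le\lambda\|Mw\|$. The operator is evaluated only at $w$ and at the accepted point $v$.

Iterations are grouped into stages, and stages into sweeps. Put
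$$W(x)=\{z:\langle x,z-x\rangle\ge0\}.$$

---

**Algorithm 2.1**

**Initialization.** Choose $\lambda_1>0$. Set $\bar\lambda=\lambda_1$ and $x=0$.

**Sweeps.** For $k=1,2,\dots$, put $N=2^k$. For $j=0,1,\dots,8k$, put $\sigma=(5/6)^jN$, run the following stage, and replace $x$ by $x^+$.

**Stage $(x,\sigma,N)$.**

**Step 1.** Set
$$R=\sqrt{\|x\|^2+2\sigma},\qquad s=\tfrac12\big(\sqrt{R^2+\sigma}-R\big),\qquad\alpha=\sqrt{\sigma/N},\qquad u_1=x.$$

**Step 2.** For $i=1,\dots,N$, obtain $g_i$ from Procedure 2.1 with input $(u_i,s)$, and set $u_{i+1}=P_{B_R}(u_i-\alpha g_i)$.

**Step 3.** With $\ell(z)=\frac1N\sum_{i=1}^N\langle g_i,z-u_i\rangle$, let $x^+$ be the point of least norm in $W(x)\cap\{z:\ell(z)\le0\}$.

---

The last step is an explicit projection onto the intersection of at most two half-spaces. The function $\ell$ can be accumulated, so the number of stored vectors is fixed. We denote by $x_n$ the value of $x$ after $n$ iterations.

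Several ingredients are borrowed. The point $q$ is that of Censor et al. (2011). The half-space $W(x)$ is due to Haugazeau; see Bauschke and Combettes (2001). Target levels and aggregated cuts come from bundle methods (Lemaréchal et al. 1995), and the added unit normal $U(u-w)$ follows Cutkosky and Orabona (2018). Geometric grids of targets appear in restart schemes (Renegar and Grimmer 2022).

We begin with the properties of the profile.

**Lemma 2.1.** *Let $y\in C$, $t>0$ and $h=h(y,t)$. Then*
$$\langle My,z-y\rangle\ge\frac t2\big(\|p\|^2-\|z\|^2-h\big)+\frac t4\|z-y\|^2\qquad\forall z\in C,\tag{2.2}$$
$$\|y-p\|^2\le2h,\qquad\|y\|^2\le\|p\|^2+h.\tag{2.3}$$
*Moreover, $\Theta$ is nondecreasing, $0\le\Theta\le\|p\|^2$, and $\Theta(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* Write $\delta=\delta(y,t)$ and choose $\nu\in N_C(y)$ with $\|y+t^{-1}My+\nu\|=\delta$. For $z\in C$,
$$t^{-1}\langle My,z-y\rangle\ge\langle y,y-z\rangle-\delta\|z-y\|=\tfrac12\big(\|y\|^2-\|z\|^2+\|z-y\|^2\big)-\delta\|z-y\|.\tag{2.4}$$
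The inequality $\delta\|z-y\|\le\delta^2+\frac14\|z-y\|^2$ gives (2.2).

Take $z=p$, so that $\langle My,p-y\rangle\le0$ by Lemma 1.1. Then (2.2) gives $\|y-p\|^2\le2h$, and (2.4) gives $\|y\|^2\le\|p\|^2+\delta^2$. The latter implies $h\ge\delta^2$, which completes (2.3).

Thus $\Theta\ge0$, and $\Theta$ is nondecreasing by definition. Taking $y=P_C0$ and letting $t\to\infty$ shows that $\Theta\le\|p\|^2-\|P_C0\|^2$. This proves the limit if $p=P_C0$.

Otherwise, let $\|P_C0\|<r<\|p\|$ and use Lemma 1.1 to choose $y\in\mathrm{VI}(C\cap B_r,M)$. Since $C$ meets the interior of $B_r$, the sum rule for normal cones gives $t\ge0$ with
$$-My-ty\in N_C(y),\qquad t(r-\|y\|)=0.$$
If $t=0$, then $y$ solves (VIP) and $\|y\|<\|p\|$, which is impossible. Hence $t>0$ and $\Theta(t)\le\|p\|^2-r^2$. Since $r$ can be arbitrarily close to $\|p\|$, the limit follows. □

For a fixed $y$, define
$$a(z)=\langle U(Mz),z-y\rangle,\qquad\omega_y(r)=\sup_{\|y'-y\|\le r}\|My'-My\|\in[0,\infty].$$
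The next lemma takes the place of monotonicity. Its perturbation argument is familiar from normalized subgradient and relaxation methods (Kiwiel 2001; Konnov 2001).

**Lemma 2.2.** *If $\langle My,z-y\rangle>0$, then $a(z)>0$ and*
$$\langle My,z-y\rangle\le a(z)\|My\|+\omega_y(a(z))\,\|z-y\|.\tag{2.5}$$
*If (C3) also holds, then*
$$\langle My,z-y\rangle\le\langle Mz,z-y\rangle+2L\,a(z)\|z-y\|.\tag{2.6}$$

*Proof.* If $\langle Mz,y-z\rangle\ge0$, pseudomonotonicity would contradict the hypothesis. Thus $Mz\ne0$ and $a(z)>0$.

Let $y'=y+a(z)U(Mz)$. Then $\langle Mz,y'-z\rangle=0$ and $\|z-y'\|\le\|z-y\|$. Pseudomonotonicity gives $\langle My',z-y'\rangle\le0$, so
$$\langle My,z-y\rangle\le\langle My,y'-y\rangle+\langle My-My',z-y'\rangle.$$
This implies (2.5). For (2.6), use $\omega_y(r)\le Lr$ and $\|My\|\le\|Mz\|+L\|z-y\|$. □

**Lemma 2.3.** *Let $g$ be returned by Procedure 2.1, let $y\in C$, and put $b=\langle g,u-y\rangle$. Then $\|g\|\le2$, and the following hold.*

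(i) *If the procedure ends in Step 1, then $b>s$.*

(ii) *If (2.1) fails, then $b\ge a(w)$.*

(iii) *If (2.1) holds, $w\ne v$ and $\langle Mv,v-y\rangle\ge0$, then*
$$b\ge\tfrac34\|w-v\|,\qquad b\ge\tfrac13a(v),\qquad b^2\ge2\lambda\langle Mv,v-y\rangle.\tag{2.7}$$

(iv) *If $y\in\mathrm{VI}(C,M)$, then $b\ge0$ in every case.*

*Proof.* The bound on $\|g\|$ is clear. Since $w=P_Cu$, we have $\langle U(u-w),u-y\rangle\ge\|u-w\|$. This proves (i). In the other cases, together with $\|e\|\le1$, it gives
$$b\ge\langle e,w-y\rangle,\tag{2.8}$$
and (ii) follows.

Suppose that (2.1) holds. Put $d=w-v$, $r=w-q$ and $\nu=w-\lambda Mw-v\in N_C(v)$. Since $v=P_T(w-\lambda Mw)$ and $P_T$ is nonexpansive,
$$\|r-d\|=\|q-v\|\le\tfrac12\|d\|.$$
Consequently
$$\tfrac12\|d\|\le\|r\|\le\tfrac32\|d\|,\qquad2\langle r,d\rangle\ge\|r\|^2+\tfrac34\|d\|^2\ge\tfrac32\|r\|\|d\|.$$
The formula for $P_T$ gives $r=\lambda Mv+\theta\nu$ for some $\theta\ge0$. Hence $\langle r,v-y\rangle\ge\lambda\langle Mv,v-y\rangle$. Under the hypotheses of (iii), inequality (2.8) therefore yields
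$$b\ge\frac34\|d\|+\frac{2\lambda\langle Mv,v-y\rangle}{3\|d\|}.$$
This gives the first inequality in (2.7), and the arithmetic–geometric mean inequality gives the third. Also $\|d\|\le\lambda\|Mw\|\le\lambda\|Mv\|+\frac12\|d\|$. Thus $\|d\|\le2\lambda\|Mv\|$, which gives the second.

If $w=v$, then $r=e=0$ and $b\ge0$ by (2.8). Assertion (iv) follows from this observation, (i)–(iii) and Lemma 1.1. □

Set $\Gamma(x)=\|p\|^2-\|x\|^2$. The definition of $W(x)$ gives
$$\|z-x\|^2\le\|z\|^2-\|x\|^2\qquad\forall z\in W(x).\tag{2.9}$$
By Lemma 2.3(iv), $\ell(p)\le0$ in every stage. So if $p\in W(x)$, then $x^+$ exists, and the projection inequality gives $p\in W(x^+)$. Since $W(0)=\mathcal H$, induction shows that in any sequence of stages started at $0$,
$$\|x-p\|^2\le\Gamma(x),\qquad\Gamma(x^+)\le\Gamma(x).\tag{2.10}$$

We say that a stage *stalls* if $\Gamma(x)\le6\sigma$ and $\Gamma(x^+)>5\sigma$. The next two lemmas show that this can happen only for small $\sigma$.

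**Lemma 2.4.** *Suppose that a stage stalls and that $h(y,t)\le\sigma$. In each of its iterations that reaches Step 2 of Procedure 2.1, we have $w\ne v$, and both $z=w$ and $z=v$ satisfy*
$$\|z\|^2<\|p\|^2-2\sigma,\qquad\langle My,z-y\rangle>\frac{t\sigma}2+\frac t4\|z-y\|^2.\tag{2.11}$$
*Moreover, the numbers $b_i=\langle g_i,u_i-y\rangle$ are nonnegative, and more than $N/2$ of them are smaller than $40\alpha$.*

*Proof.* By (2.10), $\Gamma(x)>5\sigma$. Since $\|z\|\le R+2s$, we get
$$\|z\|^2\le\|x\|^2+3\sigma<\|p\|^2-2\sigma.$$
Now (2.2) gives (2.11). As $\|w\|<\|p\|$, the point $w$ is not a solution, so $w\ne v$. Lemmas 2.2 and 2.3 then show that $b_i\ge0$.

Because the stage stalls, $\|x^+\|^2<\|x\|^2+\sigma$, and (2.9) gives $\|x^+-x\|<\sqrt\sigma$. By (2.3) and (2.10),
$$\|y\|^2\le\|x\|^2+7\sigma,\qquad\|y-x\|\le\sqrt{2\sigma}+\sqrt{6\sigma}<4\sqrt\sigma.$$
The point $\bar z=\frac56x^++\frac16y$ therefore satisfies
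$$\|\bar z\|^2\le\|x\|^2+2\sigma=R^2,\qquad\|\bar z-x\|\le\tfrac32\sqrt\sigma.$$
Since $\bar z\in B_R$,
$$\|u_{i+1}-\bar z\|^2\le\|u_i-\bar z\|^2-2\alpha\langle g_i,u_i-\bar z\rangle+4\alpha^2.$$
Summing over $i$ and using $\sigma=N\alpha^2$, we obtain
$$-\ell(\bar z)\le\frac{\|x-\bar z\|^2}{2\alpha N}+2\alpha\le\frac{25}8\alpha.$$
On the other hand, $\ell$ is affine and $\ell(x^+)\le0$, so
$$-\ell(\bar z)\ge-\frac16\ell(y)=\frac1{6N}\sum_{i=1}^Nb_i.$$
The mean of the $b_i$ is thus less than $20\alpha$. As they are nonnegative, fewer than half of them are at least $40\alpha$. □

**Lemma 2.5.** *Let $K_0=2\cdot10^5$. Suppose that a stage stalls and that $\sigma N\ge K_0\|p\|^2$.*

(i) *If $h(y,t)\le\sigma$ and $r=54\|p\|/\sqrt N$, then $\sigma\le2r\|My\|/t+2\omega_y(r)^2/t^2$.*

*In the remaining assertions, assume also (C3) and $N\ge\max\{4096,\,2\log_2(4L\lambda_1)\}$.*

(ii) *We have $\sigma\le\Theta(400L/\sqrt N)$.*

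(iii) *If $M$ is monotone, then $\sigma\le\Theta(6400L/N)$.*

(iv) *Some $w\in C$ satisfies $\|w\|<\|p\|-\sigma/\|p\|$ and $\|w-P_C(w-L^{-1}Mw)\|\le214\sqrt{\sigma/N}$.*

*Proof.* Fix any $(y,t)$ with $h(y,t)\le\sigma$. Such pairs exist by Lemma 2.1. Since $R^2+\sigma<\|p\|^2$,
$$s=\frac{\sigma}{2(\sqrt{R^2+\sigma}+R)}\ge\frac\sigma{4\|p\|},\qquad\frac38s\ge\frac{3\sqrt{K_0}}{32}\,\alpha>40\alpha.$$
Call an iteration *shallow* if $b_i<40\alpha$. By Lemma 2.4, more than $N/2$ iterations are shallow. By Lemma 2.3(i), none of them ends in Step 1 of the procedure.

(i) In a shallow iteration, Lemma 2.3 provides $z\in\{w,v\}$ with $a(z)<120\alpha$. Since $5\sigma<\|p\|^2$, we have $120\alpha\le r$. From (2.11) and (2.5),
$$\frac{t\sigma}2\le r\|My\|+\omega_y(r)\|z-y\|-\frac t4\|z-y\|^2\le r\|My\|+\frac{\omega_y(r)^2}t.$$

Now assume (C3). The test (2.1) can fail only if $\bar\lambda\ge\lambda>1/(2L)$. Hence $\bar\lambda\ge1/(4L)$ throughout the run, and there are at most $\log_2(4L\lambda_1)\le N/2$ failures. Some shallow iteration therefore satisfies (2.1). Fix it and write $b$ for its value $b_i$.

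If $\lambda<\bar\lambda$ in this iteration, then $2\lambda$ was rejected in Step 2, and Lemma 1.2 gives $\|w-v\|>s/2$. By (2.7) we would have $b>3s/8>40\alpha$, a contradiction. Thus $\lambda=\bar\lambda\ge1/(4L)$, and (2.7) gives
$$\langle Mv,v-y\rangle\le2Lb^2,\qquad a(v)\le3b,\qquad\text{where }b^2<1600\,\sigma/N.\tag{2.12}$$

(ii) Combining (2.11), (2.6) and (2.12), we find
$$\frac{t\sigma}2<2Lb^2+6Lb\|v-y\|-\frac t4\|v-y\|^2\le2Lb^2+\frac{36L^2b^2}t.$$
Hence $N<1600\,(4L/t+72L^2/t^2)$. If $t\ge400L/\sqrt N$, the right side is at most $16\sqrt N+0.72N$, which is at most $N$ for $N\ge4096$. So every pair with $h(y,t)\le\sigma$ has $t<400L/\sqrt N$. By (1.1), this proves (ii).

(iii) For monotone $M$, (2.11) and (2.12) give
$$t\sigma/2<\langle My,v-y\rangle\le\langle Mv,v-y\rangle\le2Lb^2.$$
Thus $t<6400L/N$, and we conclude as in (ii).

(iv) By Lemma 1.2 and (2.7),
$$\|w-P_C(w-L^{-1}Mw)\|\le4\|w-v\|\le\tfrac{16}3b<214\alpha.$$
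By (2.11), $\|p\|-\|w\|\ge(\|p\|^2-\|w\|^2)/(2\|p\|)>\sigma/\|p\|$. □

We can now prove the main theorem. Put $\tau_n=(\log_2n)/n$.

**Theorem 2.1.** *Assume (C1) and (C2), and let $\{x_n\}$ be generated by Algorithm 2.1. There is an absolute constant $K$ such that the following hold for all $n\ge n_0$. The index $n_0$ depends only on $\|p\|$ and, under (C3), on $L\lambda_1$.*

(i) *For every $y\in C$ and $t>0$, with $r_n=K\|p\|\sqrt{\tau_n}$,*
$$\|x_n-p\|^2\le6h(y,t)+\frac{12r_n\|My\|}t+\frac{12\,\omega_y(r_n)^2}{t^2}+K(1+\|p\|^2)\tau_n.$$
*In particular, $x_n\to p$ in norm.*

(ii) *If (C3) holds, then*
$$\|x_n-p\|^2\le6\,\Theta\big(KL\sqrt{\tau_n}\big)+K(1+\|p\|^2)\tau_n.\tag{2.13}$$

(iii) *If (C3) holds and $M$ is monotone, then (2.13) holds with $\Theta(KL\tau_n)$ in place of $\Theta(KL\sqrt{\tau_n})$.*

(iv) *Suppose that (C3) holds and that, for some $\kappa>0$ and $0<\gamma\le1$,*
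$$\operatorname{dist}(z,\mathrm{VI}(C,M))\le\kappa\|z-P_C(z-L^{-1}Mz)\|^\gamma\qquad\forall z\in C\cap B_{\|p\|}.$$
*Then $\|x_n-p\|^2=O\big(\tau_n^{\gamma/(2-\gamma)}\big)$.*

*Proof.* Let $k\ge1$ be the last sweep completed within $n$ iterations, and let $N=2^k$. Sweep $j$ contains $(8j+1)2^j$ iterations. Hence $2N\le n<36(k+1)N$, which gives
$$1/N<36\tau_n.\tag{2.14}$$
Choose $n_0$ so large that $6N\ge\|p\|^2$ and, under (C3), the lower bound on $N$ in Lemma 2.5 holds.

The parameters $\sigma_j=(5/6)^jN$ of sweep $k$ satisfy $5\sigma_j=6\sigma_{j+1}$. Also $\sigma_{8k}\le1/N$, because $(5/6)^8<1/4$. At the start of the sweep, $\Gamma(x)\le\|p\|^2\le6\sigma_0$. By induction, stage $j$ starts with $\Gamma(x)\le6\sigma_j$ as long as no earlier stage of this sweep has stalled.

If no stage stalls, then $\Gamma(x_n)\le5/N$. Otherwise, let $\sigma$ be the parameter of the first stage that stalls. By (2.10), $\Gamma(x_n)\le6\sigma$. There are therefore two possibilities:

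- $\|x_n-p\|^2\le(5+6K_0\|p\|^2)/N$;
- $\|x_n-p\|^2\le6\sigma$ for a stage to which Lemma 2.5 applies.

In the first case, all the estimates follow from (2.14).

In the second case, the estimate in (i) is immediate if $\sigma<h(y,t)$, and otherwise follows from Lemma 2.5(i). Assertions (ii) and (iii) follow from the corresponding parts of that lemma. Here we use (2.14) and the monotonicity of $\omega_y$ and $\Theta$. For (iv), the point $w$ of Lemma 2.5(iv) satisfies
$$\sigma/\|p\|<\|p\|-\|w\|\le\operatorname{dist}(w,\mathrm{VI}(C,M))\le\kappa\,214^\gamma(\sigma/N)^{\gamma/2}.$$
Hence $\sigma=O(N^{-\gamma/(2-\gamma)})$, as required.

Finally, fix $(y,t)$ and let $n\to\infty$ in (i). Continuity of $M$ at $y$ gives $\limsup\|x_n-p\|^2\le6h(y,t)$. By Lemma 2.1 the infimum of $h$ is zero, so $x_n\to p$. □

### 2.2 Optimality of the rate

A *deterministic method with $n$ evaluations* knows $C$, evaluates $M$ at points $z_1,\dots,z_n$, and returns a point $z_{n+1}$. Each point may depend in any way on the values of $M$ already obtained.

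The proof below uses the adversary argument of Nemirovsky and Yudin (1983) and the smoothing of Nesterov (2005). Local smoothing was used for lower bounds by Guzmán and Nemirovski (2015). The additional step is to enlarge the operator near $p$, which makes the profile small without revealing $p$.

**Theorem 2.2.** *Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(\varepsilon)/\varepsilon$ nonincreasing. Let $n\ge1$, $\dim\mathcal H\ge2n+2$ and $C=\mathcal H$. For every deterministic method with $n$ evaluations, there is a pseudomonotone, $1$-Lipschitz and sequentially weakly continuous $M$ such that (VIP) is solvable and*
$$\Theta\le\psi,\qquad\|p\|^2\le\psi(n^{-1/2}),\qquad\|z_{n+1}-p\|^2\ge\tfrac1{100}\,\psi(n^{-1/2}).$$

*Proof.* Put $\rho=1/\sqrt{2n}$, $\eta=\rho/(2n+2)$ and $\varepsilon_0=\rho/32$. We first construct an operator with the stated regularity such that
$$\|p\|=1,\qquad\Theta(\varepsilon)\le\min\{1,\varepsilon/\varepsilon_0\},\qquad\|z_{n+1}-p\|^2\ge\tfrac12.\tag{2.15}$$

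*Smoothed maxima.* For a finite family of continuous affine functions $f_j$, let $\Delta$ be the probability simplex on its index set, and define
$$F(z)=\max_{\pi\in\Delta}\Big\{\sum_j\pi_jf_j(z)-\frac\eta2\|\pi\|^2\Big\}.$$
This function is convex, and $\nabla F=\sum_j\pi_j\nabla f_j$, where $\pi=P_\Delta\big((f_j(z)/\eta)_j\big)$. Explicitly, $\pi_j=(f_j(z)/\eta-\theta)_+$, with $\theta$ determined by $\sum_j\pi_j=1$. Since $\pi_j\le1$, we have $\theta\ge\max_jf_j(z)/\eta-1$. This gives the following locality property: adding functions whose values at $z$ are at most $\max_jf_j(z)-\eta$ does not change $\nabla F(z)$.

*The answers.* Let $f_0=0$. When the method asks for the value at $z_k$, choose a unit vector $e_k$ orthogonal to $z_1,\dots,z_k$ and to $e_1,\dots,e_{k-1}$. Define
$$f_k(z)=(n+1-k)\eta-\langle e_k,z\rangle.$$
Answer $\frac\eta4\nabla F_k(z_k)$, where $F_k$ is the smoothed maximum of $f_0,\dots,f_k$.

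Once $z_{n+1}$ is returned, choose $e_{n+1}$ by the same rule and put
$$p=\rho\sum_{k=1}^ne_k+\frac1{\sqrt2}e_{n+1}.$$
Then $\|p\|=1$ and
$$\langle e_{n+1},p-z_k\rangle=1/\sqrt2\qquad(1\le k\le n+1).\tag{2.16}$$

*The operator.* Choose $c>0$ with $c(1+\|z_k\|)\le\eta$ for all $k\le n$, and let
$$f_{n+1}(z)=-\eta+c\,(1-\langle p,z\rangle).$$
Let $F$ be the smoothed maximum of $f_0,\dots,f_{n+1}$, and let $Q$ be the orthogonal projection onto the span of $e_1,\dots,e_{n+1}$. Define
$$\chi(z)=\Big(1-\frac2\rho\|Q(z-p)\|\Big)_+,\qquad Mz=\frac\eta4\nabla F(z)-\frac14\chi(z)\,(1-\langle p,z\rangle)_+\,p.$$

For $k\le n$, we have $f_k(z_k)=(n+1-k)\eta\ge\eta$ and $f_j(z_k)\le f_k(z_k)-\eta$ for $k<j\le n+1$. Also $\chi(z_k)=0$ by (2.16). By locality, $Mz_k$ is the answer given above. So the method, run on $M$, returns $z_{n+1}$.

*Regularity.* The linear part of $z\mapsto(f_j(z))_j$ has squared norm at most $1+c^2\le2$. Hence $\nabla F$ is $(2/\eta)$-Lipschitz. The function $\chi(z)(1-\langle p,z\rangle)_+$ is $2$-Lipschitz on the convex set
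$$Z=\{z:\|Q(z-p)\|\le\rho/2\},$$
and it vanishes outside the interior of $Z$. Thus $M$ is $1$-Lipschitz. It depends only on $Qz$, so it is sequentially weakly continuous.

For $z\in Z$ and $1\le k\le n$, we have $\langle e_k,z\rangle\ge\rho/2=(n+1)\eta$, so $f_k(z)\le-\eta$. By locality, only $f_0$ and $f_{n+1}$ matter on $Z$, and
$$\nabla F(z)=-\frac{c^2}{2\eta}(1-\langle p,z\rangle)_+\,p\qquad(z\in Z).$$
Consequently, on all of $\mathcal H$,
$$M=\Big(\frac\eta4+\frac{\eta\chi}{2c^2}\Big)\nabla F.$$
This is a positive function times a monotone operator, so $M$ is pseudomonotone.

*The solution and the profile.* We have $Mp=0$. If $Mz=0$, the linear independence of $e_1,\dots,e_n,p$ forces $\pi_0=1$. Then $f_{n+1}(z)\le-\eta$, that is, $\langle p,z\rangle\ge1$. Hence $p$ is the minimum-norm solution.

For $\varepsilon\le\varepsilon_0$, let $y=(1-8\varepsilon)p$. Then $\chi(y)\ge\frac12$, so $My=-ty$ for some $t\ge\varepsilon$. Therefore
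$$\Theta(\varepsilon)\le1-\|y\|^2\le16\varepsilon\le\varepsilon/\varepsilon_0.$$
Together with $\Theta\le\|p\|^2=1$ and (2.16), this proves (2.15).

*Scaling.* Replacing $M$ by $z\mapsto\beta M(z/\beta)$ preserves its regularity and its Lipschitz constant. It multiplies $p$ by $\beta$ and $\Theta$ by $\beta^2$. Apply the construction to the correspondingly rescaled method, with $\beta^2=\psi(\varepsilon_0)$. The assumptions on $\psi$ give
$$\Theta(\varepsilon)\le\psi(\varepsilon_0)\min\{1,\varepsilon/\varepsilon_0\}\le\psi(\varepsilon),\qquad\|p\|^2=\psi(\varepsilon_0)\le\psi(n^{-1/2}).$$
The squared error is at least $\psi(\varepsilon_0)/2\ge\psi(n^{-1/2})/(64\sqrt2)$, which completes the proof. □

For $0<\gamma\le1$, let $\mathcal P_\gamma$ be the class of problems that satisfy (C1) and (C2) and have a $1$-Lipschitz operator, $\|p\|\le1$, and $\Theta(\varepsilon)\le\varepsilon^\gamma$ for all $\varepsilon>0$.

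**Theorem 2.3.** *Let $\mathcal H$ be infinite-dimensional and let $0<\gamma\le1$. There is an absolute constant $K_1$ such that, for all $n\ge1$,*
$$\tfrac1{10}\,n^{-\gamma/4}\le\inf\,\sup_{\mathcal P_\gamma}\|z_{n+1}-p\|\le K_1n^{-\gamma/4},$$
*where the infimum is over deterministic methods with $n$ evaluations. Algorithm 2.1, which does not use $\gamma$, has error $O(\tau_n^{\gamma/4})$ uniformly on $\mathcal P_\gamma$.*

*Proof.* The lower bound is Theorem 2.2 with $\psi(\varepsilon)=\varepsilon^\gamma$. The last assertion follows from (2.13).

For the upper bound, take $\lambda_1=1$, start at $x=0$, and run stages with
$$\sigma_j=\tfrac16(5/6)^j,\qquad N_j=\big\lceil10^6\sigma_j^{-2/\gamma}\big\rceil,\qquad j=0,1,\dots.$$
These parameters meet the size requirements of Lemma 2.5 with $L=1$. If stage $j$ stalled, part (ii) of that lemma would give $\sigma_j\le(400/\sqrt{N_j})^\gamma<\sigma_j$. So no stage stalls, and by induction stage $j$ starts with $\Gamma(x)\le6\sigma_j$.

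Since $(6/5)^{2/\gamma}\ge1.44$, we have $2\sum_{i\le j}N_i\le K_2\sigma_j^{-2/\gamma}$ for an absolute constant $K_2\ge1$. Let $j$ be the first index with $2\sum_{i\le j}N_i>n$, and return the input of stage $j$. This uses at most $n$ evaluations, and the squared error is at most $6\sigma_j\le6(K_2/n)^{\gamma/2}$. □

**Remark 2.1.** We compare these results with those of Tan, Li and Qin (2021).

1. Every problem covered by their Theorems 2.1–2.4 satisfies (C1) and (C2). Theorem 2.1 reaches the same limit without uniform or weak continuity, and it adds an error estimate in both the Lipschitz and the non-Lipschitz case.
2. The operators of Theorem 2.2 satisfy all of their hypotheses. Restoring weak continuity therefore cannot improve the rate in Theorem 2.3.
3. By Theorem 2.1(iii), the monotone problems in $\mathcal P_\gamma$ are solved with error $O(\tau_n^{\gamma/2})$. Pseudomonotone problems with the same bound on the profile are thus strictly harder.
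4. The estimates concern Algorithm 2.1, which has no inertial term and may project onto $C$ several times per iteration. Its constants are large and have not been optimized. Optimality is meant in the worst case over a class, and the hard problem depends on $n$.

## 3 Examples

The following analytic examples show how to estimate the profile and why a different algorithm is needed.

**Example 3.1** (A source condition at one point). Assume (C1)–(C3). Suppose that, for some $\xi\in\mathcal H$ and $0<\gamma\le1$,
$$p-t\xi\in C,\qquad\|M(p-t\xi)+tp\|=O(t^{1+\gamma/2})\qquad(t\downarrow0).\tag{3.1}$$
For $y=p-t\xi$, we have $\delta(y,t)\le t\|\xi\|+O(t^{\gamma/2})$ and $\|p\|^2-\|y\|^2\le2t\|p\|\|\xi\|$. Hence $\Theta(\varepsilon)=O(\varepsilon^\gamma)$, and Theorem 2.1 gives
$$\|x_n-p\|=O\big((\log n/n)^{\gamma/4}\big).$$
In particular, let $C=\mathcal H$ and let $M$ have a Lipschitz derivative near $p$. The classical source condition $p=M'(p)\xi$ (see Tautenhahn 2002) then gives (3.1) with $\gamma=1$. Neither monotonicity nor smallness of $\xi$ is required.

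**Example 3.2** (An ill-posed problem). Let $C=\mathcal H=\ell_2$ with standard basis $\{e_j\}$, and define $Ae_j=e_j/j$. Fix $\xi\in\ell_2$ and put $p=A\xi$. Let $\phi$ be any positive Lipschitz function that equals $1$ at $p$ and outside a bounded set. Then
$$Mx=\phi(x)\,A(x-p)$$
is Lipschitz and pseudomonotone, and $p$ is its only zero.

For every $r>0$, we have $M(p+re_j)\to0$ as $j\to\infty$. So $M$ is not strongly pseudomonotone, and no error bound holds near $p$. Nevertheless,
$$\|M(p-t\xi)+tp\|=t\,|1-\phi(p-t\xi)|\,\|p\|=O(t^2).$$
Example 3.1 gives $\|x_n-p\|=O((\log n/n)^{1/4})$, even if $\inf\phi=0$.

**Example 3.3** (The earlier algorithms have no such rate). Let $C=\mathcal H=\mathbb R$. For $0<\kappa<1$, put
$$M_\kappa x=\min\{1,\max\{\kappa,4x-1\}\}\,(x-1).$$
Each $M_\kappa$ is pseudomonotone and $4$-Lipschitz, and $p=1$. For $\varepsilon\le1$, the point $y=1/(1+\varepsilon)$ satisfies $M_\kappa y+\varepsilon y=0$. Together with $\Theta\le1$, this gives $\Theta(\varepsilon)\le2\varepsilon$ for all $\varepsilon$ and $\kappa$. By (2.13), Algorithm 2.1 converges uniformly in $\kappa$.

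Now run any of the four algorithms of Tan, Li and Qin from $x_0=x_1=0$, with any fixed admissible parameters. Their step sizes are bounded above independently of $\kappa$, and $M_\kappa x=\kappa(x-1)$ for $x\le1/4$. By induction, for each fixed $n$, all points computed in the first $n$ iterations are $O(\kappa)$ as $\kappa\to0$. Their iterates therefore satisfy
$$\sup_{0<\kappa<1}|x_n-p|\ge1\qquad\text{for every }n.$$

## 4 Conclusions

We have given an adaptive subgradient extragradient method that converges to the minimum-norm solution of every solvable variational inequality whose operator is continuous and pseudomonotone on the whole space. For Lipschitz operators, its error is bounded through the best Tikhonov approximation with parameter of order at least $\sqrt{\log n/n}$, although no regularized problem is ever solved. On the classes $\mathcal P_\gamma$, the deterministic minimax rate in infinite dimensions is $n^{-\gamma/4}$. We leave open whether the logarithmic factor can be removed when $\gamma$ is unknown.

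## References

Alber Y, Ryazantseva I (2006) Nonlinear ill-posed problems of monotone type. Springer, Dordrecht

Bauschke HH, Combettes PL (2001) A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math Oper Res 26:248–264

Boţ RI, Csetnek ER, Vuong PT (2020) The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur J Oper Res 287:49–60

Censor Y, Gibali A, Reich S (2011) The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 148:318–335

Cottle RW, Yao JC (1992) Pseudo-monotone complementarity problems in Hilbert space. J Optim Theory Appl 75:281–295

Cutkosky A, Orabona F (2018) Black-box reductions for parameter-free online learning in Banach spaces. Proc Mach Learn Res 75:1493–1529

Dang CD, Lan G (2015) On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput Optim Appl 60:277–310

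Díaz Millán R (2026) A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640

Gafni EM, Bertsekas DP (1984) Two-metric projection methods for constrained optimization. SIAM J Control Optim 22:936–964

Guzmán C, Nemirovski A (2015) On lower complexity bounds for large-scale smooth convex optimization. J Complexity 31:1–14

Hofmann B (2006) Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. Math Methods Appl Sci 29:351–371

Hung PG, Muu LD (2011) The Tikhonov regularization extended to equilibrium problems involving pseudomonotone bifunctions. Nonlinear Anal 74:6121–6129

Khanh PD, Vuong PT (2014) Modified projection method for strongly pseudomonotone variational inequalities. J Global Optim 58:341–350

Kiwiel KC (2001) Convergence and efficiency of subgradient methods for quasiconvex minimization. Math Program 90:1–25

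Konnov IV (2001) Combined relaxation methods for variational inequalities. Springer, Berlin

Korpelevich GM (1976) The extragradient method for finding saddle points and other problems. Èkonom Mat Metody 12:747–756

Kraikaew R, Saejung S (2014) Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J Optim Theory Appl 163:399–412

Lemaréchal C, Nemirovskii A, Nesterov Y (1995) New variants of bundle methods. Math Program 69:111–147

Nemirovsky AS, Yudin DB (1983) Problem complexity and method efficiency in optimization. Wiley, New York

Nesterov Y (2005) Smooth minimization of non-smooth functions. Math Program 103:127–152

Ou H, Themelis A, Latafat P (2026) An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936

Peng JW, Luo JJ, Adamu A (2026) A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370

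Renegar J, Grimmer B (2022) A simple nearly optimal restart scheme for speeding up first-order methods. Found Comput Math 22:211–256

Solodov MV, Svaiter BF (1999) A new projection method for variational inequality problems. SIAM J Control Optim 37:765–776

Tam NN, Yao JC, Yen ND (2008) Solution methods for pseudomonotone variational inequalities. J Optim Theory Appl 138:253–273

Tan B, Li S, Qin X (2021) On modified subgradient extragradient methods for pseudomonotone variational inequality problems with applications. Comput Appl Math 40:253

Tautenhahn U (2002) On the method of Lavrentiev regularization for nonlinear ill-posed problems. Inverse Problems 18:191–207

Tseng P (1995) On linear convergence of iterative methods for the variational inequality problem. J Comput Appl Math 60:237–252
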